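\documentclass{article}
\usepackage{amsmath, amsfonts, amsthm}
\usepackage{times}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Fin}{Fin}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{On Learning from Label Proportions and Minimizing Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In learning from label proportions (LLP), a learner sees unlabeled examples and the fraction of them that are positive, and must find a hypothesis that labels about the right fraction of the distribution positively. The main theorem of Fish and Reyzin on this model says that, among classes of finite VC dimension, efficient LLP is strictly contained in efficient proper PAC unless $\textup{NP}=\textup{RP}$.

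We derive both the containment and its strictness from one short reduction: an LLP learner can minimize the number of mistakes on arbitrarily labeled data. The argument also strengthens the theorem, giving agnostic learning in place of PAC learning and NP-hardness for parities. Separately, we shorten the proof of their other principal result, that LLP learnability can be independent of ZFC.
\end{abstract}

\section{Introduction}

This paper concerns the difficulty of fitting a model to an aggregate statistic. A poll, for instance, may tell us who was asked and what share of them support a candidate, but not any individual answer. We would like a hypothesis from a given class that predicts the candidate's share in the whole population. Compared with Probably Approximately Correct (PAC) learning~\cite{Valiant}, the learner is told less and is asked for less, so it is not obvious which task is harder.

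Fish and Reyzin~\cite{FR} formalized this task as learning from label proportions (LLP) and settled the comparison.\footnote{Their journal version~\cite{FRjournal} calls it class ratio learning. All statement numbers and comparisons of proofs below refer to~\cite{FR}.} Their main theorem has two halves. For classes of finite VC dimension, efficient LLP learning implies efficient proper PAC learning, and the converse fails unless $\textup{NP}=\textup{RP}$. They prove the first half by reweighting a labeled sample (their Theorem~8). The second half takes three further reductions: from \textsc{Exact Cover by 3-Sets} to a padded problem called \textsc{Exact Partial Set Cover}, from there to a consistency problem for proportions, and from there to learning (Lemma~12, Corollary~13 and Theorem~11). Parities are treated by another reduction, from learning parities with noise (Theorem~9).

Later hardness results concern models with many bags of examples, each with its own proportion, as in Yu et al.~\cite{Yu}. Saket~\cite{Saket} proves hardness of approximation for half-spaces, and Guruswami and Saket~\cite{GS} do so for disjunctions and parities, starting from Label Cover. We know of no later simplification of the one-bag theorem.

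Our observation is that one reduction is enough. After reweighting, the proportion of a hypothesis determines its number of mistakes, \emph{whether or not any hypothesis fits the labels}. An LLP learner is therefore an empirical risk minimizer. On a random sample this is PAC learning, and for parities on the edges of a graph it is \textsc{Max-Cut}. The consistency problem for proportions, the intermediate covering problem and its padding, and the analysis of noisy parities all become unnecessary.

The ingredients of the reduction are not ours. Fish and Reyzin give positive examples a large weight in their containment proof, and try every possible proportion in their hardness proofs. Forcing an exact answer by choosing a small accuracy parameter goes back to Pitt and Valiant~\cite{PV}. Writing cuts as parities is folklore, and the encoding of vertex covers that we use is due to Angluin and Laird~\cite{AL}. What we add is the passage through mistake minimization, which lets these ingredients be used once for both halves.

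Section~\ref{sec:model} defines the model. Section~\ref{sec:ind} gives a shorter derivation of Fish and Reyzin's independence result from the theorem of Ben-David et al.~\cite{BHMSY} on which they also rely. Section~\ref{sec:subset}, which does not use Section~\ref{sec:ind}, proves the main theorem. The only outside facts it needs are uniform convergence and the NP-hardness of \textsc{Max-Cut} and \textsc{Vertex Cover}.

\section{Model and uniform convergence}\label{sec:model}

We identify a Boolean function with the set of points it labels $1$. Given a distribution $D$ and a sample from it, let $p_h=\mathbb{P}_{x\sim D}[h(x)=1]$, and let $\hat p_h$ be the fraction of the sample that $h$ labels $1$. We write $n$ for the size of an example and $s$ for a bound, given to the learner, on the description size of the target.

\begin{definition}[Fish and Reyzin~\cite{FR}]
A class $H$ is \textbf{LLP learnable} if some algorithm has the following guarantee for all $c\in H$, all $D$ and all $\epsilon,\delta>0$. Given at least $\mathrm{poly}(1/\epsilon,1/\delta,n,s)$ independent unlabeled examples from $D$ together with $\hat p_c$, it outputs $h\in H$ such that $|p_h-p_c|\le\epsilon$ with probability at least $1-\delta$. If the algorithm runs in polynomial time, $H$ is \textbf{efficiently LLP learnable}.
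\end{definition}

A \textbf{proper PAC} learner instead receives labeled examples $(x,y)$ with $y=c(x)$. With probability at least $1-\delta$, it must output $h\in H$ whose error $\err(h)=\mathbb{P}[h(x)\ne y]$ is at most $\epsilon$. A \textbf{proper agnostic} learner faces an arbitrary distribution on pairs $(x,y)$, and must come within $\epsilon$ of the least error of a hypothesis of size at most $s$.

We follow the usual computational conventions: descriptions of hypotheses can be recognized and evaluated in polynomial time, and an algorithm can draw a uniform entry from a list.\footnote{With fair coins, rejection sampling does this with exponentially small failure probability.} Our PAC learner takes time polynomial in $\VC(H)$ and the other parameters. This is efficient in the sense of~\cite{FR}, where a class of finite VC dimension either has constant dimension or is a finite class with $\VC(H)\le\log_2|H|\le s$.

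The one statistical tool we use is the classical uniform convergence theorem. It carries the usual measurability conditions, which are automatic for finitely supported distributions.

\begin{theorem}[Uniform convergence; see {\cite[Theorem~6.8]{SSBD}}]\label{thm:vc}
There is an absolute constant $C$ with the following property. Let $G$ be a family of sets with $\VC(G)\le d$, and draw at least $C(d+\ln(2/\delta))/\epsilon^2$ independent examples from any distribution. With probability at least $1-\delta$, every $g\in G$ satisfies $|\hat p_g-p_g|\le\epsilon$.
\end{theorem}

\section{Comparing EMX to LLP}\label{sec:ind}

We first set running time aside. Let $\Fin(Z)$ be the class of finite subsets of a totally ordered set $Z$. In this section distributions are finitely supported, learners are arbitrary maps, and sample sizes for a given $Z$ depend only on $\epsilon$ and $\delta$. Since the support of $D$ belongs to $\Fin(Z)$, the problem of estimating the maximum (EMX) takes the following form.

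\begin{definition}[Ben-David et al.~\cite{BHMSY}]
$\Fin(Z)$ is \textbf{EMX learnable} if, for all $\epsilon,\delta>0$, there are a sample size and a learner such that, for every $D$, the learner outputs a finite set $F$ with $p_F\ge1-\epsilon$ with probability at least $1-\delta$.
\end{definition}

\begin{theorem}[Ben-David et al.~\cite{BHMSY,BHMSYarxiv}]\label{thm:emx}
If ZFC is consistent, then EMX learnability of $\Fin([0,1])$ is independent of ZFC. Also, whenever $\Fin(Z)$ is EMX learnable, $O(1/(\epsilon\delta))$ examples suffice, with a constant depending on $Z$.
\end{theorem}

The sample bound is in Section~4 of~\cite{BHMSYarxiv}. To transfer the independence to LLP, Fish and Reyzin distinguish heavy from light points, fit a union of intervals, and run an EMX learner inside each interval. We keep their heavy points, but call the EMX learner only once and take an intersection.

\begin{theorem}\label{thm:equiv}
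$\Fin(Z)$ is LLP learnable if and only if it is EMX learnable.
\end{theorem}
\begin{proof}
As noted in~\cite{FR}, an LLP learner given the proportion $1$ is an EMX learner, since this is the correct proportion when the target is the support of $D$.

For the converse, let $k=\lceil1/\epsilon\rceil$, and let $G$ consist of the subsets of $Z$ that differ from an initial segment in at most $k$ points. Then $\VC(G)\le 2k+1$, because labeling $2k+2$ increasing points $0,1,\dots,0,1$ requires a change in each of the $k+1$ pairs.

Let $c$ be the target and let $B$ be the set of points of mass greater than $\epsilon$, so that $|B|\le k$. As an initial segment $I$ grows from $\emptyset$ to $Z$, the mass of $(c\cap B)\cup(I\setminus B)\in G$ moves from at most $p_c$ to at least $p_c$, in steps of at most $\epsilon$. So some $g^*\in G$ has $|p_{g^*}-p_c|\le\epsilon$.

The learner picks $g\in G$ minimizing $|\hat p_g-\hat p_c|$, obtains $F$ from the EMX learner, and outputs the finite set $g\cap F$. Apply Theorem~\ref{thm:vc} to $G\cup\{c\}$, which has VC dimension at most $2k+2$. With probability at least $1-2\delta$, we have both $p_F\ge1-\epsilon$ and
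\[
|p_g-p_c|\le|\hat p_g-\hat p_c|+2\epsilon\le|\hat p_{g^*}-\hat p_c|+2\epsilon\le5\epsilon .
\]
Then $|p_{g\cap F}-p_c|\le6\epsilon$, and it remains to rescale $\epsilon$ and $\delta$. The sample size is polynomial by Theorems~\ref{thm:vc} and~\ref{thm:emx}.
\end{proof}

Taking $Z=[0,1]$ gives the independence result. Because the sample size is already polynomial, the change of representation used in~\cite{FR} is not needed.

\begin{corollary}[Fish and Reyzin~\cite{FR}]
If ZFC is consistent, then it neither proves nor refutes that $\Fin([0,1])$ is LLP learnable over finitely supported distributions.
\end{corollary}

\section{Comparing efficient LLP to efficient PAC}\label{sec:subset}

We now prove the main theorem, whose two halves are Theorems~\ref{thm:subset} and~\ref{thm:strict}. Both follow from the next lemma. A hypothesis $h$ makes a \emph{mistake} on a labeled example $(x,y)$ if $h(x)\neq y$.

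\begin{lemma}[Proportions minimize mistakes]\label{lem:erm}
Let $H$ be efficiently LLP learnable. There is a randomized algorithm that takes $s$, $\delta$ and any $m\ge1$ labeled examples, runs in time $\mathrm{poly}(m,n,s,1/\delta)$, and has the following property. For each $c\in H$ of size at most $s$, with probability at least $1-\delta$ it returns some $h\in H$ making no more mistakes on these examples than $c$ does.
\end{lemma}
\begin{proof}
Form a list $L$ with $m+1$ copies of the point of each positive example and one copy of the point of each negative example. Let $D$ be the distribution of a uniform entry of $L$. If $h$ assigns the label $1$ to $a$ of the positive examples and $b$ of the negative ones, then
\[
|L|\,p_h=(m+1)a+b,\qquad 0\le b\le m .
\]
Division with remainder recovers $a$ and $b$. So hypotheses with the same proportion under $D$ make the same number of mistakes.

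Draw from $D$ the $M$ points that the LLP learner needs for accuracy $1/(2|L|)$ and confidence $1-\delta$. Run it on these points with each of the proportions $0,1/M,\dots,1$, discarding any run that exceeds the learner's time bound or does not output a member of $H$. Return an output with the fewest mistakes, if any output remains. Since $|L|\le m(m+1)$, this takes polynomial time.

One of the runs receives $\hat p_c$. With probability at least $1-\delta$, its output $h$ has $|p_h-p_c|\le1/(2|L|)$. Both proportions are multiples of $1/|L|$, so they are equal. Thus $h$ makes exactly as many mistakes as $c$, and the hypothesis returned makes no more.
\end{proof}

The first half needs no complexity assumption.

\begin{theorem}[Containment]\label{thm:subset}
Every efficiently LLP learnable class $H$ of finite VC dimension is efficiently properly PAC learnable, even in the agnostic setting.
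\end{theorem}
\begin{proof}
The sets $\{(x,y):h(x)\ne y\}$, for $h\in H$, form a family of VC dimension $\VC(H)$. Draw as many labeled examples as Theorem~\ref{thm:vc} requires for this family, and apply Lemma~\ref{lem:erm} to them. For each $c\in H$ of size at most $s$, with probability at least $1-2\delta$ the output satisfies $\err(h)\le\err(c)+2\epsilon$. Take $c$ to be the target, or in the agnostic setting a hypothesis within $\epsilon$ of the optimum, and rescale $\epsilon$ and $\delta$.
\end{proof}

When the labels do come from a target $c$, they reveal $\hat p_c$, and only that one run is needed. So the PAC conclusion does not depend on recognizing or evaluating hypotheses.

\subsection{Hardness from mistake minimization}\label{sec:hardness}

Each $J\subseteq\{1,\dots,n\}$ defines a parity $\bigoplus_{j\in J}x_j$, a monotone disjunction $\bigvee_{j\in J}x_j$ and a monotone conjunction $\bigwedge_{j\in J}x_j$ on $\{0,1\}^n$. Each of these three classes has $2^n$ members, and hence VC dimension at most $n$. Each is efficiently properly PAC learnable by Theorem~\ref{thm:vc}, because a consistent hypothesis is easy to find when one exists. For parities, use Gaussian elimination. For disjunctions, keep the variables that are $0$ on all negative examples. For conjunctions, keep those that are $1$ on all positive examples. Any one of the three classes therefore gives the second half.

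\begin{theorem}[Strictness]\label{thm:strict}
If $\textup{NP}\ne\textup{RP}$, then none of parities, monotone disjunctions and monotone conjunctions is efficiently LLP learnable. In particular, among classes of finite VC dimension, efficient LLP is strictly contained in efficient proper PAC.
\end{theorem}
\begin{proof}
Suppose one of these classes is efficiently LLP learnable. Then deciding whether some member makes at most $t$ mistakes on given examples is in RP: apply Lemma~\ref{lem:erm} with $s=n$ and $\delta=1/2$, and accept only if it returns such a member. But this problem is NP-hard for each class. Take a graph on $\{1,\dots,n\}$, and let $e_v$ be the $v$th unit vector.

\emph{Parities.} Use the example $(e_u+e_v,1)$ for each edge $uv$. The parity on $J$ is correct exactly on the edges with one endpoint in $J$. So the problem is \textsc{Max-Cut}, which is NP-hard on unweighted graphs~\cite{GJS}.

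\emph{Disjunctions.} Use the same examples, together with $(e_v,0)$ for each vertex $v$. The disjunction on $J$ makes one mistake per vertex of $J$ and one per edge disjoint from $J$. A vertex cover $J$ thus makes $|J|$ mistakes, and any $J$ becomes a cover on adding an endpoint of each edge it misses. So the least number of mistakes is the least size of a cover, and the problem is \textsc{Vertex Cover}, which is NP-hard~\cite{Karp}.

\emph{Conjunctions.} Complement every bit and every label in the examples for disjunctions. By De Morgan's law, each $J$ makes the same number of mistakes as before.
\end{proof}

Fish and Reyzin also deduce LLP hardness of parities on the first $k$ bits from the assumed hardness of learning them with noise (their Corollary~10). This follows from Theorem~\ref{thm:subset} as well. With uniform examples and noise rate $\eta\le\eta'<1/2$, the hidden parity has error $\eta$ and every other parity has error $1/2$. A proper agnostic learner with $\epsilon=(1/2-\eta')/2$ therefore finds it.

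\section{Conclusion}

An efficient LLP learner can minimize mistakes on arbitrary labels. This one fact accounts for both halves of Fish and Reyzin's theorem, since minimizing mistakes is enough for PAC learning and is NP-hard for some classes that are easy to PAC learn. More generally, for classes of finite VC dimension, any result ruling out efficient proper agnostic learning also rules out efficient LLP learning.

The reduction chooses the distribution on which the LLP learner runs, so it applies to the distribution-free model. Comparing LLP with agnostic learning under a fixed distribution would need a different argument.

\end{document}
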